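# How Much Entropy Can a Distilled Hidden Markov Model Lose?

Claude

*Autonomous unpublished manuscript*

## Abstract

Entropy-guided decoding replaces the entropy of a large language model (LLM) with that of a hidden Markov model (HMM) distilled from it. Maximum likelihood is expected to leave a student more uncertain than its teacher. We ask how much *less* uncertain an HMM student can be. Let $s$ be the teacher's entropy per token divided by $\ln(2C)$, where $C$ is the number of hidden states. For small $s$ and long sequences, we prove that after any step of expectation-maximization (EM) the student has entropy $\Omega(s^{3/2})$ per token, and we construct EM fixed points that attain this order. The bound assumes nothing about the teacher or the quality of the fit. At stationary points of the unrestricted likelihood, the loss is at most a polylogarithmic factor, and a factor of order $\sqrt{\log C}$ can occur. For mixtures of product distributions, the worst-case fraction of entropy retained is exactly $1-1/e$.

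## 1 INTRODUCTION

Recent decoding methods adjust the logits of an LLM according to the entropy of its continuations [Braverman et al., 2020, Cao et al., 2025]. Chen et al. [2026] obtain this signal from an HMM surrogate. They represent the HMM as a probabilistic circuit (PC) and derive tractable upper and lower bounds on its entropy.

Those bounds concern the surrogate. Its connection to the LLM rests on an observed correlation. We study the most basic part of this connection: *if the distilled HMM has low entropy, how low must the entropy of the LLM be?*

For exponential families the answer is classical. The maximum-likelihood model has the largest entropy among distributions with the same moments, so it loses none [Wainwright and Jordan, 2008]. Zucchet and Linderman [2026] obtain the corresponding statement for the average next-token entropy of distilled language models. For latent-variable models, Lücke and Warnken [2022] express the evidence lower bound at stationary points as a sum of entropies. Their identity controls the joint entropy of latent and observed variables, which can far exceed that of the observed variables.

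Closeness to the teacher does not settle the question either. The calibration bounds of Braverman et al. [2020] deteriorate with the sequence length, and they must. A student that imitates fair coin flips, but becomes permanently constant with probability $\varepsilon$ per step, has divergence $O(\varepsilon)$ per token and bounded total entropy.

Our key observation is that EM preserves the law of each adjacent pair of variables, and that this fixes the expected quadratic variation of the student's predictions along the teacher's text. We make three contributions. First, we prove a **three-halves law** for the entropy of a distilled HMM and show that it is sharp. Second, we show that **stationarity** reduces the possible loss from polynomial to polylogarithmic. Third, we find the **exact constant** for mixtures. To our knowledge, these are the first multiplicative guarantees of this kind for misspecified HMMs and mixtures.

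## 2 PRELIMINARY

This section fixes the models and the entropies that we compare. Entropies are in nats, and all implied constants are absolute.

### 2.1 HIDDEN MARKOV MODELS

The *teacher* $p$ is any distribution on sequences $\mathbf X=X_1\cdots X_T$ over a vocabulary of size $V$. The *student* is an HMM with hidden states $\mathbf Y=Y_1\cdots Y_T$ in $\{1,\dots,C\}$:

$$q(x,y)=\gamma(y_1)\prod_{t=2}^T\alpha_t(y_{t-1},y_t)\prod_{t=1}^T\beta_t(y_t,x_t).$$

We call $\gamma$, $\alpha_t$ and $\beta_t$ its *kernels*. They may depend on the position, as the layers of a PC do. The HMM is *tied* if they do not. It is a *mixture* of product distributions if every $\alpha_t$ is the identity.

### 2.2 ENTROPIES AND CIRCUIT BOUNDS

We write $H(p)$ and $H(q)$ for the entropies of $\mathbf X$ alone, and put

$$h_p=H(p)/T,\qquad h_q=H(q)/T,\qquad \mathrm{CE}(p,q)=\mathbb E_p[-\ln q(\mathbf X)]\ge H(p).$$

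On an HMM, the two bounds of Chen et al. [2026] simplify by the chain rule to

$$L(q)=H_q(X_1)+\sum_{t\ge2}H_q(X_t\mid Y_{t-1})\ \le\ H(q)\ \le\ U(q)=H_q(\mathbf X,\mathbf Y).$$

## 3 FROM DISTILLATION TO MATCHED MARGINALS

We first isolate the property of training that our proofs use.

**Definition 3.1** (Distilled HMM)**.** An *annotation* of $p$ is a joint distribution $r(x,y)$ whose $\mathbf X$-marginal is $p$. An HMM $q$ is *distilled from $p$ through $r$* if each pair $(Y_t,X_t)$ and each pair $(Y_t,Y_{t+1})$ has the same law under $r$ and $q$.

A full M-step sets each kernel to the corresponding conditional distribution of $r$. By induction on $t$, its output is distilled from $p$. In EM, $r(y\mid x)$ is the posterior of the previous iterate. In latent variable distillation [Liu et al., 2023], it comes from clustering neural embeddings. The definition covers both. An *EM fixed point* is an HMM with finite cross-entropy that is distilled through its own posterior, $r(x,y)=p(x)q(y\mid x)$.

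EM never changes a zero parameter, so a fixed point need not satisfy the first-order conditions of the unrestricted problem. We state these separately.

**Definition 3.2** (Stationary point)**.** An HMM $q$ with $\mathrm{CE}(p,q)<\infty$ is a *stationary point* if

$$\mathbb E_p\big[q'(\mathbf X)/q(\mathbf X)\big]\le1 \tag{1}$$

for every $q'$ obtained by replacing one kernel, at one position, with an arbitrary stochastic kernel.

Since $q(x)$ is linear in each kernel, Equation 1 says that no feasible direction increases the log-likelihood to first order. Every local maximum is a stationary point, as is every EM fixed point with positive parameters (Lemma B.1).

## 4 THE ENTROPY OF A DISTILLED SURROGATE

This section states our guarantees and the examples that limit them. The proofs are in Appendix C.

### 4.1 THE THREE-HALVES LAW

**Theorem 4.1** (Three-halves law)**.** *If a $C$-state HMM $q$ is distilled from $p$, then*

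$$h_p\le h_q+\ln(2C)\big(43\,h_q^{2/3}+1/T\big). \tag{2}$$

*In particular, if $s=h_p/\ln(2C)$ and $T\ge2/s$, then $h_q\ge\min\{1,(s/90)^{3/2}\}$.*

**Theorem 4.2** (Sharpness)**.** *Let $W\ge6$ be even, let $N$ be an integer with $W\le N\le e^{\sqrt W}$, and let $T=mW^2+1$ for an integer $m\ge1$. There are a teacher $p$ and a tied HMM $q$ with $C=W^5N^2$ states such that*

$$\frac{h_p}{\ln(2C)}\ge\frac1{8W},\qquad h_q=O(W^{-3/2}).$$

*This HMM is a fixed point of both tied and untied EM. It maximizes the likelihood among all HMMs whose parameters vanish wherever its own do.*

Thus the infimum of $h_q$ over distilled pairs with $s\ge\sigma$ and $T\ge2/\sigma$ is $\Theta(\sigma^{3/2})$ as $\sigma\to0$. Taking $N=W$ gives $H(q)=O(C^{-1/14})H(p)$.

**Remark.** The exponent comes from the following balance. On a block of $k$ tokens, the student departs from its most likely continuation with probability at most about $kh_q$. We show that the teacher can amplify this by at most $O(\sqrt k)$. One hidden state therefore describes about $h_q^{-2/3}$ tokens of the teacher. In the sharp example, the teacher moves in a straight line while the student performs a random walk.

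The law also applies to tied training, when the future entropy is computed from the average state distribution.

**Corollary 4.1** (Tied parameters)**.** *Let $\alpha,\beta$ be the tied M-step for an annotation $r$ of $p$, obtained by pooling expected counts over positions. Let $\mu(y)=\frac1T\sum_t r(Y_t=y)$, and let $H_k$ be the entropy of the first $k$ tokens of the HMM $(\mu,\alpha,\beta)$. For every $k\ge1$,*

$$h_p\le\eta+43\ln(2C)\,\eta^{2/3},\qquad\text{where }\ \eta=\frac{H_k+\ln2}{k}+\frac{k\ln V}{T}.$$

### 4.2 STATIONARY POINTS

When every parameter is free to move, a much stronger bound holds. It controls the cross-entropy as well as the teacher's entropy.

**Theorem 4.3** (Polylogarithmic loss)**.** *Let $q$ be a stationary point, and put $\Lambda=2+T/(H(q)+1)$. Then*

$$H(p)\le\mathrm{CE}(p,q)\le O\big(\ln^2\Lambda\cdot\ln^2(C\Lambda)\big)\cdot\big(H(q)+1\big).$$

The factor cannot be replaced with a constant.

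**Proposition 4.1** (Unbounded loss)**.** *For every even $W\ge6$ and every $T\ge W^2$, some teacher has a stationary point with $C=W\cdot4^{W^2}$ states, $h_q=\Theta(1)$, and*

$$H(q)\le\frac6W\,H(p)=O\Big(\frac{H(p)}{\sqrt{\ln C}}\Big).$$

### 4.3 MIXTURES

If the hidden state never changes, a constant fraction of the entropy survives.

**Theorem 4.4** (Mixtures)**.** *Every mixture $q$ distilled from $p$ satisfies $H(q)\ge(1-1/e)H(p)$. The constant is optimal, even among EM fixed points.*

## 5 CONSEQUENCES FOR ENTROPY-GUIDED DECODING

The decoder of Chen et al. [2026] uses the upper bound, the lower bound, or their average. These relate to the teacher in different ways.

The upper bound holds for the teacher itself. Since $\ln q(\mathbf X,\mathbf Y)$ is a sum of functions of matched pairs,

$$H(p)\le H_r(\mathbf X,\mathbf Y)\le\mathbb E_r[-\ln q(\mathbf X,\mathbf Y)]=U(q).$$

This is the moment-matching argument behind the identity of Lücke and Warnken [2022], and we do not claim it as new.

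The lower bound can be tiny even when the fit is exact. Let the tokens be independent fair bits, and let each hidden state store the current bit and the next one. Then $H(p)=H(q)=T\ln2$, while $L(q)=\ln2$.

Table 1 places our results between these two cases. Replacing $U(q)$ with the exact entropy of the surrogate gives up a guarantee about the LLM, and our theorems measure what remains.

**Table 1:** What each surrogate quantity guarantees about the teacher.

| Quantity | Training condition | Guarantee |
|---|---|---|
| $U(q)$ | Any M-step | $U(q)\ge H(p)$ |
| $H(q)$, mixture | Any M-step | $H(q)\ge(1-1/e)H(p)$, sharp |
| $H(q)$, HMM | Stationary point | $H(q)+1\ge H(p)/\mathrm{polylog}(CT)$ |
| $H(q)$, HMM | Any M-step | $h_q=\Omega(s^{3/2})$ for $2/T\le s\le1$, sharp |
| $L(q)$ | Exact fit | $L(q)/T$ can tend to $0$ with $h_p=\ln2$ |

By the chain rule, the $k$-step future entropy of $q$, averaged over positions and over its own prefixes, is $kh_q+O(k^2\ln V/T)$. The same holds for $p$. Our results therefore concern the average level of the guidance signal. They make no claim about the ranking of tokens after an individual prompt.

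## 6 CONCLUSION

We determined the worst-case order of the entropy of a distilled HMM, and the exact worst-case constant for mixtures. At stationary points, we showed that the loss is polylogarithmic and can be unbounded. The best power of the logarithm remains open, as does the sharp loss at global maxima of the unrestricted likelihood. Theorem 4.3 is proved only for position-dependent kernels.

# Supplementary Material

## A THE RING MODEL

Both HMM examples use a finite-memory variant of random walk in random scenery [Kesten and Spitzer, 1979].

Fix an even $W\ge6$, a multiple $P$ of $W$, and $N\ge2$. A walker starts at a uniform position $S_1\in\{0,\dots,P-1\}$ and moves on the integers by steps $\pm1$, chosen independently of $S_1$. For each integer $i$, *post* $i$ stands between positions $iW-1$ and $iW$.

The walker carries a label in $\{1,\dots,N\}$ for each of the two posts that enclose it. The initial labels are independent uniform draws. On passing a post, the walker keeps that post's label, discards the other, and draws a fresh uniform label for the new enclosing post. The hidden state is

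$$Y_t=(S_t\bmod P,\ \text{left label},\ \text{right label}).$$

The nearest post is $D_t=\lfloor S_t/W+1/2\rfloor$, and we call its label *visible*. Each token will be a deterministic function of $t$ and $Y_t$.

Under $q$, the steps are independent fair signs. Under $r$, all steps equal a single fair sign. The teacher $p$ is the law of the tokens under $r$.

**Lemma A.1.** *In the ring model:*

1. *Under both laws, $Y_t$ is uniform and independent of the step sequence.*
2. *The HMM $q$ is distilled from $p$ through $r$.*
3. *Under $q$, the expected number of draws that ever become visible is at most $2+2T/W^2$.*

*Proof.* Given the steps, $S_t\bmod P$ is uniform. Given all positions, the two current labels are distinct draws, hence independent and uniform. This proves (1). Under either law the next step is therefore a fair sign independent of $Y_t$, and the label update is the same. This proves (2).

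Each step passes a post with probability $1/W$. The resulting draw becomes visible only if the walker advances $W/2$ further positions before retreating one position behind where the draw was made. By gambler's ruin, this has probability at most $1/(W/2+1)\le2/W$. Adding the two initial draws proves (3). □

## B AUXILIARY RESULTS FOR MATCHED MARGINALS

We first relate stationary points to EM. We then bound how often the teacher departs from the student's prediction, and use this bound to partition the sequence.

### B.1 STATIONARY POINTS ARE DISTILLED

**Lemma B.1.** *Every stationary point is an EM fixed point. Every EM fixed point with positive parameters is a stationary point.*

*Proof.* Put $r(x,y)=p(x)q(y\mid x)$. For one kernel $\theta$, let $G(u,v)$ be the partial derivative of $\mathbb E_p\ln q(\mathbf X)$ in the entry $\theta(u,v)$. We regard $\gamma$ as a kernel with one row. By linearity, $\theta(u,v)G(u,v)=r(u,v)$, the probability under $r$ that this entry is used. For a replacement kernel $\theta'$, the left side of Equation 1 equals $\sum_{u,v}\theta'(u,v)G(u,v)$.

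At a stationary point, $\theta$ maximizes this sum. Hence $G(u,\cdot)$ is constant on the support of $\theta(u,\cdot)$, which gives $r(u,v)=r(u)\theta(u,v)$. Induction on $t$ shows that all the required pair marginals agree.

Conversely, a positive fixed point has $G(u,v)=r(u)$, so the sum equals $1$ for every $\theta'$. □

### B.2 A CHANGE OF MEASURE FOR BLOCKS

Let $q$ be distilled through $r$. Every path of positive $r$-probability uses only positive parameters, so it has positive $q$-probability.

A *block* is an interval $B=\{a,\dots,b\}$. It is *forced* on a realization $(x,y)$ if $q(x_B\mid Y_a=y_a)>1/2$. The tokens of a forced block are determined by its first state.

Put $\delta_B=H_q(X_B\mid Y_a)$. Order all variables as $Y_1,X_1,Y_2,X_2,\dots$, and expand $\mathrm{KL}(r\|q)$ by the chain rule in this order. Let $\kappa_B$ be the sum of the terms for $X_a,Y_{a+1},\dots,Y_b,X_b$. The Markov property gives $\delta_B=H_q(X_B\mid Y_a,X_{<a})\le H_q(X_B\mid X_{<a})$. For any family of disjoint blocks, it follows that

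$$\sum_B\delta_B\le H(q),\qquad\sum_B\kappa_B\le\mathrm{KL}(r\|q). \tag{3}$$

**Lemma B.2** (Change of measure)**.** *Every block $B$ of length $k$ satisfies*

$$r(B\text{ is not forced})\le\min\Big\{10\sqrt k\,\delta_B,\ \ 5\delta_B+3\sqrt{\kappa_B\delta_B}\Big\}.$$

*Proof.* List $Y_a,X_a,\dots,Y_b,X_b$ as $Z_0,\dots,Z_\ell$, where $\ell=2k-1$. Define

$$M_j=q(X_B=\cdot\mid Z_0,\dots,Z_j),\qquad g_j=1-\|M_j\|^2,\qquad\Delta_j=M_{j+1}-M_j,$$

where the norm is Euclidean.

*Quantities that transfer from $q$ to $r$.* The vector $M_j$ is the product of a point mass on the revealed tokens and the law of the remaining tokens given the latest hidden state. The point mass does not affect norms. Thus $g_j$ depends only on the latest hidden state, and $\|\Delta_j\|$ depends only on that state and $Z_{j+1}$. By Definition 3.1, each has the same law under $r$ and $q$.

Under $q$, the sequence $M_j$ is a martingale ending at a unit vector. Hence $\sum_j\mathbb E\|\Delta_j\|^2=\mathbb Eg_0$, and $\mathbb Eg_j$ is nonincreasing. The inequality $1-z\le-\ln z$ gives $\mathbb Eg_0\le\delta_B$. Under both laws, therefore,

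$$\mathbb Eg_j\le\delta_B,\qquad\sum_{j<\ell}\mathbb E\|\Delta_j\|^2\le\delta_B. \tag{4}$$

*A smooth indicator.* Let $w$ be a most likely string under $M_0$, with ties broken in a fixed order. Put $u_j=M_j(w)$, $A=\{u_0>1/2\}$, and $\varphi(u)=3u^2-2u^3$. Since $u_\ell\in\{0,1\}$, the indicator that $B$ is not forced equals $1-\mathbf 1_A\varphi(u_\ell)$.

We have $\varphi(u)\ge u$ on $[1/2,1]$ and $\|M_0\|^2\le u_0$. Considering $A$ and its complement separately gives

$$1-\mathbf 1_A\varphi(u_0)\le2(1-u_0)\le2g_0.$$

Since $|\varphi''|\le6$ on $[0,1]$, Taylor's theorem gives

$$\varphi(u_{j+1})\ge\varphi(u_j)+\varphi'(u_j)\Delta_j(w)-3\|\Delta_j\|^2.$$

Summing over $j$ and applying Equation 4, we obtain

$$r(B\text{ is not forced})\le5\delta_B+|\Gamma|,\qquad\Gamma=\sum_{j<\ell}\mathbb E_r\big[\mathbf 1_A\varphi'(u_j)\Delta_j(w)\big]. \tag{5}$$

*The first bound.* From $\|M_j\|^2\le u_j^2+(1-u_j)^2$ we get $0\le\varphi'(u_j)=6u_j(1-u_j)\le3g_j$. By Cauchy–Schwarz and $g_j^2\le g_j$,

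$$|\Gamma|\le3\Big(\sum_{j<\ell}\mathbb E_rg_j\Big)^{1/2}\Big(\sum_{j<\ell}\mathbb E_r\|\Delta_j\|^2\Big)^{1/2}\le3\sqrt{2k}\,\delta_B.$$

The bound follows because $5+3\sqrt{2k}\le10\sqrt k$.

*The second bound.* Let $r_j$ and $q_j$ be the conditional laws of $Z_{j+1}$ given all earlier variables, including those before the block. These variables determine $w$, $A$ and $u_j$. The mean of $\Delta_j(w)$ under $q_j$ is zero. Using Cauchy–Schwarz and $\sum_z(\sqrt{r_j(z)}-\sqrt{q_j(z)})^2\le\mathrm{KL}(r_j\|q_j)$, we get

$$\big|\mathbb E_{r_j}\Delta_j(w)\big|\le\mathrm{KL}(r_j\|q_j)^{1/2}\Big(2\mathbb E_{r_j}\|\Delta_j\|^2+2\mathbb E_{q_j}\|\Delta_j\|^2\Big)^{1/2}.$$

The quantity $\mathbb E_{q_j}\|\Delta_j\|^2$ depends only on the latest hidden state, so its $r$-mean is $\mathbb E_q\|\Delta_j\|^2$. Since $0\le\varphi'\le3/2$, another application of Cauchy–Schwarz with Equation 4 gives $|\Gamma|\le\frac32\sqrt{\kappa_B\cdot4\delta_B}$. Substituting into Equation 5 finishes the proof. □

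### B.3 AN ADAPTIVE PARTITION

Lemma B.2 treats one fixed block. To use all scales together, define the *level-$j$ blocks* as the nonempty sets $\{i2^j+1,\dots,(i+1)2^j\}\cap\{1,\dots,T\}$.

Fix $J\ge0$ and start from the level-$J$ blocks. Whenever a visited block of positive level is not forced, split it into its at most two blocks of the next lower level. The resulting *leaves* partition the sequence, and each leaf is forced or has level zero.

Let $F$ be the number of splits. There are at most $\lceil T/2^J\rceil+2F$ visited blocks and at most $\lceil T/2^J\rceil+F$ leaves.

**Corollary B.1** (Number of splits)**.**

$$\mathbb E_rF\le\min\Big\{35\cdot2^{J/2}H(q),\ \ J\Big(5H(q)+3\sqrt{\mathrm{KL}(r\|q)H(q)}\Big)\Big\}.$$

*Proof.* Sum Lemma B.2 over the blocks of one level, using Equation 3 and, for the second bound, Cauchy–Schwarz. Then sum over levels, noting that $10\sum_{j=1}^J2^{j/2}\le35\cdot2^{J/2}$. □

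## C PROOFS OF THE MAIN RESULTS

We use the following form of Gibbs' inequality. Suppose a description of $\mathbf X$ is written one symbol at a time. Suppose the earlier symbols determine whether it has ended and, if not, a probability distribution for the next symbol. Charge each symbol the negative logarithm of its probability. Then $H(\mathbf X)$ is at most the expected total charge.

### C.1 PROOF OF THEOREM 4.1 (THREE-HALVES LAW)

The partition lets us describe the teacher's text with one hidden state per leaf.

*Proof.* Sample $(\mathbf X,\mathbf Y)$ from $r$ and traverse the visited blocks in depth-first order. Record whether each block is split, at cost $\ln2$. For each leaf, record its first state, at cost $\ln C$. For a level-zero leaf $\{t\}$, also record $X_t$, at cost $-\ln\beta_t(Y_t,X_t)$. This description determines $\mathbf X$.

The token costs are nonnegative, so by Equation 3 their expected total is at most

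$$\sum_{t=1}^T\mathbb E_r[-\ln\beta_t(Y_t,X_t)]=\sum_{t=1}^TH_q(X_t\mid Y_t)\le H(q). \tag{6}$$

It follows that

$$h_p\le h_q+\ln(2C)\big(2^{-J}+1/T+2\,\mathbb E_rF/T\big).$$

Put $z=35h_q$. If $z\ge1$, take $J=0$, so that $F=0$ and $2^{-J}\le z^{2/3}$. If $0<z<1$, choose $J$ with $2^J\le z^{-2/3}<2^{J+1}$. Corollary B.1 then gives

$$2^{-J}+2\,\mathbb E_rF/T\le2z^{2/3}+2z^{2/3}\le43\,h_q^{2/3}.$$

If $z=0$, let $J\to\infty$. This proves Equation 2.

Finally, if $h_q\le1$ and $T\ge2/s$, dividing Equation 2 by $\ln(2C)$ gives $s/2\le45h_q^{2/3}$. □

### C.2 PROOF OF THEOREM 4.2 (SHARPNESS)

We observe the ring model just often enough for the teacher to show a new label each time.

*Proof.* Take $P=W^3$. Call $t$ a *snapshot* if $t\equiv1\pmod W$, and a *checkpoint* if $t\equiv1\pmod{W^2}$. At a checkpoint, the token is the whole state. At any other snapshot, it is the visible label. At all other times, it is a blank. Adding the clock $t\bmod W^2$ to the state makes $q$ tied, with $C=W^5N^2$.

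*Training.* In a teacher string, consecutive checkpoints differ in position by $\pm W^2$ modulo $P$. Since $P>2W^2$, this determines every step. Consider a draw that is held at neither the first nor the last checkpoint. As the walk is monotone, this draw is visible for $W$ consecutive times, one of which is a snapshot. The string therefore determines every label too.

Hence each teacher string has exactly one hidden path allowed by $q$, and $r(y\mid x)=q(y\mid x)$. By Lemma A.1, $q$ is an EM fixed point. At every position the conditional laws of $r$ equal the same tied kernels, so pooling the counts also returns $q$.

Suppose the parameters of $q'$ vanish wherever those of $q$ do. Then $\mathbb E_p\ln q'(\mathbf X)=\mathbb E_r\ln q'(\mathbf X,\mathbf Y)$. By Gibbs' inequality for each kernel, this is maximized by $q'=q$.

*The teacher's entropy.* Under $r$, the $mW+1$ snapshots show distinct draws. Thus $H(p)\ge(T/W)\ln N$. Since $2C\le N^8$, we get $h_p/\ln(2C)\ge1/(8W)$.

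*The student's entropy.* Call an interval *quiet* if $D_t$ is constant on it. On an interval of at most $k$ times, the difference between the walk's maximum and minimum has expectation at most $4\sqrt k$, by Doob's $L^2$ inequality. The starting position is uniform modulo $W$ and independent of the steps. The interval therefore fails to be quiet with probability at most $4\sqrt k/W$.

Choose $J$ with $2^J\le W<2^{J+1}$. Form a partition as in Appendix B.3, now with level-$j$ blocks of length $W2^j$, splitting the blocks of positive level that are not quiet. Level $j$ has at most $2T/(W2^j)$ blocks. The expected number of visited blocks is at most

$$\frac{4T}{W^2}+2\sum_{j=1}^J\frac{2T}{W2^j}\cdot\frac{4\sqrt{W2^j}}{W}=O(TW^{-3/2}).$$

Every leaf begins with a snapshot, and it is quiet or contains only that snapshot. All its snapshots therefore have the same nearest post and show the same draw. Between consecutive leaves this post changes by $-1$, $0$ or $1$, since consecutive snapshots are $W$ steps apart.

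We describe the tokens by recording:

1. the splits, and the change of post between consecutive leaves;
2. for each leaf, whether its draw was visible at an earlier snapshot;
3. the value of each draw when it is first visible at a snapshot;
4. the checkpoint tokens.

Successive draws for one post have disjoint lifetimes. A draw shown earlier is therefore the one most recently shown for its post, and the description determines $\mathbf X$.

Items 1 and 2 cost $O(1)$ per visited block. By Lemma A.1, item 3 has expected cost at most $(2+2T/W^2)\ln N$. Item 4 costs $(m+1)\ln(PN^2)$. Since $T\ge W^2$ and $W\le N\le e^{\sqrt W}$,

$$h_q=O\big(W^{-3/2}+W^{-2}\ln N\big)=O(W^{-3/2}).\qquad\square$$

### C.3 PROOF OF COROLLARY 4.1 (TIED PARAMETERS)

Pooled counts are the pair marginals of a stream of teacher samples, apart from the transitions between samples.

*Proof.* Concatenate independent samples from $r$, and start reading at a uniform position in the first sample. This process is stationary, and its state–token pairs have law $\mu(y)\beta(y,x)$. For $\mu(y)>0$, put $\rho(y)=r(Y_T=y)/(T\mu(y))$. Consecutive states have law $\mu(y)\tilde\alpha(y,y')$, where

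$$\tilde\alpha(y,y')=(1-\rho(y))\,\alpha(y,y')+\rho(y)\,r(Y_1=y').$$

For every length $n$, the stationary HMM $\tilde q=(\mu,\tilde\alpha,\beta)$ is thus distilled from the first $n$ tokens of the stream.

View the second term of $\tilde\alpha$ as a restart. It occurs at each step with probability $\sum_y\mu(y)\rho(y)=1/T$. Couple $\tilde q$ with $(\mu,\alpha,\beta)$ so that they agree until the first restart. Their first $k$ tokens differ with probability at most $k/T$, so Fano's inequality gives

$$H_{\tilde q}(X_{1:k})\le H_k+\ln2+(k/T)\,k\ln V=k\eta.$$

When $k$ divides $n$, stationarity and subadditivity give $H_{\tilde q}(X_{1:n})\le n\eta$.

Given the starting position, the first $n$ tokens of the stream contain at least $n/T-2$ complete independent samples. Their entropy is therefore at least $(n/T-2)H(p)$. Apply Theorem 4.1 at length $n$, and let $n\to\infty$ along multiples of $k$. □

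### C.4 PROOF OF THEOREM 4.3 (POLYLOGARITHMIC LOSS)

At a stationary point, the student gains nothing to first order by forgetting its state. This lets us charge its log-loss to the leaves of the partition.

*Proof.* By Lemma B.1, $q$ is distilled through $r(x,y)=p(x)q(y\mid x)$. Write $E=\mathrm{CE}(p,q)$ and $H'=H(q)+1$. Then $\mathrm{KL}(r\|q)=E-H(p)\le E$.

Let $k=2^J$ be the least power of two with $k\ge\Lambda$. Then $J\ge2$ and $T/k\le H'$. By Corollary B.1, the expected number $\nu$ of leaves satisfies

$$\nu\le J\big(7H'+3\sqrt{EH'}\big). \tag{7}$$

Define $R_t(x)=q(x_{\le t})q(x_{>t})/q(x)$, so that $R_T=1$. For $t<T$, replace every row of $\alpha_{t+1}$ with the marginal law of $Y_{t+1}$. The resulting HMM assigns probability $q(x_{\le t})q(x_{>t})$ to $x$. Equation 1 gives $\mathbb E_pR_t\le1$.

Fix a realization and a leaf $B=\{a,\dots,b\}$, and abbreviate the event $Y_a=y_a$ to $y_a$. The Markov property gives

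$$q(x_{\le b})\ge q(y_a)\,q(x_{<a}\mid y_a)\,q(x_B\mid y_a),\qquad q(y_a\mid x)\le\frac{q(x_{<a}\mid y_a)\,q(x_{\ge a})}{q(x)}.$$

Combining these inequalities yields

$$\frac{q(x_{\ge a})}{q(x_{>b})}\ge\frac{q(x_B\mid y_a)\,q(y_a)\,q(y_a\mid x)}{R_b(x)}.$$

The product of the left sides over all leaves is $q(x)$. Hence

$$-\ln q(x)\le\sum_{\text{leaves}}\Big[-\ln q(x_B\mid y_a)+\ln R_b+\ln\frac1{q(y_a)}+\ln\frac1{q(y_a\mid x)}\Big]. \tag{8}$$

The first term is at most $\ln2$ on forced leaves. Its expected total over level-zero leaves is at most $H(q)$, by Equation 6.

For each fixed $t$, the variables $R_t$, $1/q(y_t)$ and $1/q(y_t\mid x)$ have $r$-mean at most $C$. Apply $\ln z\le\ln(kC)+z/(kC)$ to the last three terms of Equation 8. Distinct leaves have distinct left endpoints and distinct right endpoints, so each sum of the terms $z/(kC)$ is at most the corresponding sum over all positions. Taking expectations gives

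$$E\le H(q)+\nu\big(\ln2+3\ln(kC)\big)+3T/k\le4H'+4\nu\ln(kC).$$

Put $G=J\ln(kC)$, so that $G\ge2$. By Equation 7 and the arithmetic–geometric mean inequality,

$$E\le4H'+28GH'+12G\sqrt{EH'}\le4H'+28GH'+E/2+72G^2H'.$$

Thus $E\le200G^2H'$. Since $k<2\Lambda$, we have $G=O(\ln\Lambda\cdot\ln(C\Lambda))$. □

### C.5 PROOF OF PROPOSITION 4.1 (UNBOUNDED LOSS)

We now reveal the walker's position at every step and use long labels.

*Proof.* In the ring model, take $P=W$ and $N=2^{W^2}$. The vocabulary is $\mathbb Z_W\times\{1,\dots,N\}$, and $X_t$ consists of $S_t\bmod W$ and the visible label. There are $C=WN^2$ states.

The teacher shows at least $T/W$ distinct draws, so $H(p)\ge TW\ln2$. By Lemma A.1 and $T\ge W^2$,

$$(T-1)\ln2\le H(q)\le\ln W+(T-1)\ln2+(2+2T/W^2)\ln N\le6T\ln2.$$

It remains to check Equation 1. Call a string *straight* if its successive positions all differ by $+1$, or all by $-1$, modulo $W$. Given the positions, the labels have the same law under $r$ and $q$. Hence $p(x)=2^{T-2}q(x)$ for straight strings, and $p(x)=0$ otherwise. It suffices to show that $q'(\text{straight})\le2^{-(T-2)}$ after any one kernel is replaced.

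*The initial distribution.* All $T-1$ steps remain independent and fair, so the probability is $2^{-(T-2)}$.

*One transition.* The other $T-2$ steps remain independent and fair. By Lemma A.1(1), the altered displacement $d$ is independent of them. The probability is $2^{-(T-2)}\big(\Pr[d=1]+\Pr[d=-1]\big)$.

*The emission at a time $1<t<T$.* A straight output with direction $\sigma$ requires $S_{t+1}-S_{t-1}\equiv2\sigma$. Since $W\ge6$, both adjacent steps equal $\sigma$. All true steps must then agree, which has probability $2^{-(T-2)}$.

*The emission at time $T$.* Let $o$ be the emitted position minus the true one. By Lemma A.1(1), it is independent of the steps. A straight output with direction $\sigma$ requires the first $T-2$ steps to equal $\sigma$. It also requires $o=0$ if the last step is $\sigma$, and $o=2\sigma$ otherwise. The probability is

$$2^{-(T-1)}\big(2\Pr[o=0]+\Pr[o=2]+\Pr[o=-2]\big)\le2^{-(T-2)}.$$

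The emission at time $1$ is symmetric. □

### C.6 PROOF OF THEOREM 4.4 (MIXTURES)

We adapt the Poisson-clock argument of Calinescu et al. [2007] for submodular functions to conditionally independent copies of the tokens.

*Proof.* Under both $r$ and $q$, all hidden states equal one variable $Y$. For $\mathbf m\in\mathbb Z_{\ge0}^T$, let $O_{\mathbf m}$ consist of $m_t$ samples from $\beta_t(Y,\cdot)$ for each $t$, all independent given $Y$. Put $f(\mathbf m)=H(O_{\mathbf m})$. Then $f(\mathbf 0)=0$ and $f(\mathbf 1)=H(q)$.

Draw $\mathbf X$ from $r(\cdot\mid Y)$, independently of these samples given $Y$. Its law is $p$. Each single $X_t$ has conditional law $\beta_t(Y,\cdot)$, so

$$f(\mathbf m+\mathbf e_t)-f(\mathbf m)=H(X_t\mid O_{\mathbf m}).$$

These increments are nonincreasing in $\mathbf m$, so $f$ is concave in each coordinate. Moreover,

$$\sum_t\big(f(\mathbf m+\mathbf e_t)-f(\mathbf m)\big)\ge H(\mathbf X\mid O_{\mathbf m})\ge H(p)-f(\mathbf m). \tag{9}$$

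Let $\Phi(\tau)$ be the mean of $f(\mathbf m)$ when the coordinates of $\mathbf m$ are independent Poisson variables of mean $\tau$. Since $f$ grows at most linearly, we may differentiate term by term. The derivative is the mean of the left side of Equation 9, so $\Phi'\ge H(p)-\Phi$. With $\Phi(0)=0$, this gives $\Phi(1)\ge(1-1/e)H(p)$. Jensen's inequality, applied to one coordinate at a time, gives $\Phi(1)\le f(\mathbf 1)=H(q)$.

For sharpness, let $Y$ be uniform on $C$ values. The teacher displays $Y$ at one uniformly chosen position and blanks elsewhere. The distilled mixture displays $Y$ independently at each position with probability $1/T$. Every teacher string determines $Y$, so this mixture is an EM fixed point. Writing $h_2$ for the binary entropy,

$$H(p)=\ln C+\ln T,\qquad H(q)=\big(1-(1-1/T)^T\big)\ln C+T\,h_2(1/T).$$

Letting $C\to\infty$ and then $T\to\infty$ gives $H(q)/H(p)\to1-1/e$. □
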